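# Sharp Limits on Improving Multiple-Prediction-Powered Inference for Bounded Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple-Prediction-Powered Inference (MultiPPI) is minimax optimal over all distributions with a known covariance. Its least favorable distributions are Gaussian, whereas evaluation scores are usually bounded. We determine how much boundedness can be worth. Suppose that $k$ scores lie in $[-1,1]$, and that their known, nonsingular second-moment matrix is $\tau<1$ times a feasible one. Under a single budget tending to infinity, the largest factor by which a fixed-allocation estimator can reduce the worst-case mean-squared error of MultiPPI is
$$(1+o(1))\max\Big\{1,\ \frac{2\tau\log k}{1-\tau}\Big\}$$
as $k\to\infty$, uniformly in $\tau$. Allowing adaptive queries multiplies this factor by $1/(1-\tau)$. One example with additive costs attains both values. For binary raters whose known agreement rates are compatible with independent flips at a fixed rate $\eta\in(0,1/2)$, the largest factor tends to $1/(4\eta(1-\eta))$ under additive costs and has order $\log k$ under general costs.

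## 1 Introduction

Evaluating an AI model often means estimating an average score with the help of several automatic raters of differing price and quality. Cowen-Breen et al. (2026) formalize this task as estimating $\theta^*=a^\top\mathbb E[X]$ for a random vector $X\in\mathbb R^k$. Observing the coordinates in $I$ on one input costs $c_I$, and the total budget is $B$. Their MultiPPI estimator is the best linear unbiased combination of sample means from different subsets. They prove that, when the covariance is known, no estimator with a fixed allocation has smaller worst-case error.

That proof uses Gaussian scores with arbitrarily large means. In applications, the scores are preferences, grades or yes/no verdicts, and their range is known. The authors note that nonlinear features can lower the variance for particular distributions. We ask whether knowing the range permits an improvement for **all** distributions with the given second moments at once, and how large it can be.

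The answer depends on how much room the second moments leave inside the range. We measure this by a number $\tau<1$: the second moments could also have been produced by scores in $[-\sqrt\tau,\sqrt\tau]$. In the two-subset design of vector PPI++, the possible improvement is bounded in terms of $\tau$ alone. With general subsets it grows logarithmically in the number of raters. The second moments of raters that are never queried can certify that some cheap raters predict other raters accurately, although the two groups have zero cross moments.

Our contributions, all for known nonsingular moment matrices and a single budget $B\to\infty$, are the following.

- We prove a **lower bound for bounded scores** under arbitrary positive costs. It covers nonlinear and biased estimators, including those that choose each query after seeing earlier scores (Theorem 1).
- We construct a **matching example** with additive costs (Theorem 2). This gives the leading constant as $k\to\infty$ and the dependence on $\tau$, for both fixed and adaptive sampling. If the covariance is given instead of the second moments, the factor is still $\Theta(\log k)$ for fixed $\tau$ (Theorem 4).
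- For **binary raters** whose agreement rates are compatible with a fixed level of independent noise, we show that the logarithm disappears under additive costs, and we find the sharp constant that replaces it. The logarithm persists under general costs (Theorem 6).

## 2 Related work

Prediction-powered inference and PPI++ are due to Angelopoulos et al. (2023a,b). MultiPPI extends them to general subsets, and has the same form as the multilevel best linear unbiased estimator of Schaden and Ullmann (2020). The minimax theorem of Cowen-Breen et al. (2026) is the closest result to ours.

Semiparametric theory describes what nonlinear estimators gain at a given distribution. Berrett (2024) characterizes the efficient variance for non-monotone observation patterns. Chen et al. (2026) show that PPI++ is efficient for a single binary judge. Input-dependent querying is developed by Zrnic and Candès (2024) and Angelopoulos et al. (2025), and for several predictors by Brawand et al. (2026). We bound the advantage over MultiPPI that can be guaranteed from the range and the second moments alone. For prediction and dependence measurement, related questions about known pairwise marginals appear in Eban et al. (2014) and Farnia et al. (2015).

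Our logarithm is related to the gap of the semidefinite relaxation of quadratic maximization on the cube. Scaling a Gaussian into the cube bounds that gap by $O(\log k)$ (Nemirovski et al., 1999; Charikar and Wirth, 2004), and this order is tight (Alon et al., 2006). We borrow the scaling idea. Here it must also preserve second moments exactly and control the information in every adaptive sequence of queries.

The example uses the link between random sign polytopes and large deviations (Dyer et al., 1992; Giannopoulos and Hartzoulaki, 2002), together with the standard thresholding decoder from sparse recovery. The adaptive lower bound uses the pathwise proof of Doob's inequality of Acciaio et al. (2013). We prove the versions that we need.

## 3 Preliminaries

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $k\ge2$. An *instance* consists of a target vector $a\ne0$, costs $c_I\in(0,\infty)$ for nonempty $I\subseteq[k]$, and a matrix $M\succ0$. We put $c_\emptyset=0$. Costs are *additive* if $c_I=\sum_{i\in I}c_{\{i\}}$.

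The variance of MultiPPI under covariance $M$ is
$$\mathcal V_B(M)=\min\sum_{I:n_I>0}\frac{\lambda_I^\top M\lambda_I}{n_I}.\tag{1}$$
The minimum is over integers $n_I\ge0$ with $\sum_I n_Ic_I\le B$, and vectors $\lambda_I\in\mathbb R^k$ supported on $I$ with $\sum_{I:n_I>0}\lambda_I=a$.

### 3.1 Bounded scores

Define
$$\mathcal P(M)=\{\text{laws on }[-1,1]^k\text{ with }\mathbb E[XX^\top]=M\}.$$
For $\pm1$ scores, knowing $M$ is the same as knowing all pairwise agreement rates. Every law in $\mathcal P(M)$ has covariance at most $M$, with equality for symmetric laws. Hence $\mathcal V_B(M)$ is the worst-case error of MultiPPI$(M)$ on this class.

Let $\mathcal C_k$ be the set of second-moment matrices of laws on $[-1,1]^k$. An instance has **saturation at most $\tau$** if $M\in\tau\mathcal C_k$.

**Definition (estimators).** A *fixed* estimator is a measurable function of $n_I$ independent samples of $X_I$ for each $I$, where $\sum_In_Ic_I\le B$.

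An *adaptive* estimator reveals coordinates of i.i.d. inputs $X^{(1)},X^{(2)},\dots$ one at a time. Its choices may depend on all previous observations and on private randomness, and it may return to earlier inputs. If $I(n)$ is the final set revealed on input $n$, we require $\sum_nc_{I(n)}\le B$ on every run.

**Definition (gain).** For a class $\mathcal P$ and $\bullet\in\{\mathrm{fix},\mathrm{ad}\}$, let
$$\mathcal R_B^\bullet(\mathcal P)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E(\hat\theta-\theta^*)^2,\qquad
\Gamma^\bullet(\mathcal P)=\limsup_{B\to\infty}\frac{\mathcal V_B(M)}{\mathcal R^\bullet_B(\mathcal P)},$$
where the infimum is over estimators of the indicated kind. Unless stated otherwise, $\mathcal P=\mathcal P(M)$.

MultiPPI is itself a fixed estimator, so $1\le\Gamma^{\rm fix}\le\Gamma^{\rm ad}$.

## 4 Minimax estimation with bounded scores

Without a range restriction, the theorem of Cowen-Breen et al. gives $\Gamma^{\rm fix}=1$ on the class of laws with covariance $M$.

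**Question.** How large can the gain be for $k$ bounded scores with saturation at most $\tau$?

All proofs are in the appendices.

### 4.1 A lower bound for every estimator

Put
$$\Psi_k(\tau)=\max\Big\{1,\frac{2\tau\log k}{1-\tau}\Big\}.$$

**Theorem 1 (Limit on the gain).** *There are constants $K_k\to1$ such that, for every $\tau\in(0,1)$ and every instance with $k$ scores and saturation at most $\tau$,*
$$\Gamma^{\rm fix}\le K_k\Psi_k(\tau),\qquad \Gamma^{\rm ad}\le K_k\frac{\Psi_k(\tau)}{1-\tau}.$$

The hard distribution makes a fraction $1-\tau$ of the inputs look like a Gaussian scaled into the cube. The other inputs supply the remaining second moments. The main difficulty is that an adaptive estimator can search for rare inputs on which the truncated Gaussian is far from Gaussian. Lemma 9 constructs a perturbation for which this search does not help to first order.

### 4.2 A matching example

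**Theorem 2 (The limit is attained).** *There are constants $\varepsilon_k\to0$ with the following property. For all sufficiently large $k$ and every $\tau\in(0,1)$, some instance with $k$ scores, saturation at most $\tau$, additive costs and a single coordinate as target satisfies*
$$\Gamma^{\rm fix}\ge(1-\varepsilon_k)\frac{2\tau\log k}{1-\tau},\qquad
\Gamma^{\rm ad}\ge(1-\varepsilon_k)\frac{2\tau\log k}{(1-\tau)^2}.$$
*The first bound is achieved by an estimator that is unbiased for every law on the cube.*

The example has cheap raters, unit-cost raters whose average is nearly the target, and many expensive *witness* raters. The second moments force all scores to be nearly linear functions of one latent vector. Because the witnesses must stay in range, this vector is a sparse vector plus a remainder of norm at most about $(2\log k)^{-1/2}$. The cheap raters reveal the sparse part, which gives a nonlinear control variate for the unit-cost raters. The witnesses are never queried.

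**Corollary 3 (Sharp law).** *As $k\to\infty$, uniformly in $\tau\in(0,1)$, the suprema over instances with saturation at most $\tau$ satisfy*
$$\sup\Gamma^{\rm fix}=(1+o(1))\Psi_k(\tau),\qquad
\sup\Gamma^{\rm ad}=(1+o(1))\frac{\Psi_k(\tau)}{1-\tau}.$$

Thus MultiPPI is within a factor $1+o(1)$ of minimax on all such instances exactly when $\tau\le(1+o(1))/(2\log k)$.

### 4.3 Known covariance and two-subset designs

Let $\mathcal P_{\rm cov}(M)$ be the set of laws on $[-1,1]^k$ with covariance $M$. This is the class of Cowen-Breen et al. with only the range restriction added.

**Theorem 4 (Known covariance).** *The bounds of Theorem 1 also hold for $\mathcal P_{\rm cov}(M)$. The instance in Theorem 2 can be chosen so that*
$$\Gamma^{\rm fix}(\mathcal P_{\rm cov}(M))\ge(1-o(1))\frac{\tau\log k}{2-\tau}.$$

The logarithm does not occur in the sampling design of vector PPI++.

**Proposition 5 (Two subsets).** *Suppose that MultiPPI and its fixed competitors may sample only $\{1,\dots,k\}$ and $\{2,\dots,k\}$. For saturation at most $\tau$, the gain on $\mathcal P(M)$ satisfies $\Gamma^{\rm fix}\le\max\{1,2\tau/(1-\tau)\}$.*

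### 4.4 Binary raters

Let $\mathcal B(M)$ be the set of laws on $\{\pm1\}^k$ with $\mathbb E[XX^\top]=M$. Call $M$ *$\tau$-noisy* if
$$M=\tau\,\mathbb E[WW^\top]+(1-\tau)\mathrm{Id}$$
for some random $W\in\{\pm1\}^k$. These are the matrices obtained by flipping each rater independently with probability $\eta$, where $\tau=(1-2\eta)^2$. The laws in $\mathcal B(M)$ need not themselves have independent flips.

**Theorem 6 (Binary raters).** *Fix $\tau\in(0,1)$, and consider gains on $\mathcal B(M)$ for $\tau$-noisy $M$. Asymptotics refer to $k\to\infty$.*

*(a) Under additive costs, $\Gamma^{\rm ad}\le1/(1-\tau)$ for every $k$. Some instances with additive costs have $\Gamma^{\rm fix}\ge1/(1-\tau)-o(1)$.*

*(b) Under arbitrary costs,*
$$\Gamma^{\rm fix}\le\frac{(2+o(1))\log k}{1-\tau},\qquad \Gamma^{\rm ad}\le\frac{(2+o(1))\log k}{(1-\tau)^2}.$$
*Some instances, in which groups of raters are run together for one price, have $\Gamma^{\rm fix}\ge(\frac12-o(1))\frac{\tau\log k}{1-\tau}$.*

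For example, with $\eta=0.1$ and additive costs, the gain is at most $25/9$ for any number of raters.

## 5 Conclusion

For bounded scores with known second moments, the largest uniform improvement over MultiPPI is asymptotically $\Psi_k(\tau)$, and adaptivity adds a factor $1/(1-\tau)$. These statements take $B\to\infty$ before $k\to\infty$. The extremal example needs a very large $k$ and a nearly singular $M$, so it marks the limit of a general theorem and does not predict gains for small ensembles. The sharp constants for known covariance, and for binary raters under general costs, remain open.

## References

- Acciaio, Beiglböck, Penkner, Schachermayer and Temme (2013). A trajectorial interpretation of Doob's martingale inequalities. *Ann. Appl. Probab.*
- Alon, Makarychev, Makarychev and Naor (2006). Quadratic forms on graphs. *Invent. Math.*
- Angelopoulos, Bates, Fannjiang, Jordan and Zrnic (2023a). Prediction-powered inference. *Science.*
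- Angelopoulos, Duchi and Zrnic (2023b). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
- Angelopoulos, Eisenstein, Berant, Agarwal and Fisch (2025). Cost-optimal active AI model evaluation. arXiv:2506.07949.
- Berrett (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.
- Brawand et al. (2026). Active multiple-prediction-powered inference. arXiv:2605.08429.
- Charikar and Wirth (2004). Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS.*
- Chen, Lu, Li, Guo and Li (2026). Efficient inference for noisy LLM-as-a-judge evaluation. arXiv:2601.05420.
- Cowen-Breen, Agarwal, Bates, Cohen, Eisenstein, Globerson and Fisch (2026). Multiple-prediction-powered inference. arXiv:2603.27414.
- Dyer, Füredi and McDiarmid (1992). Volumes spanned by random points in the hypercube. *Random Structures & Algorithms.*
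- Eban, Mezuman and Globerson (2014). Discrete Chebyshev classifiers. *ICML.*
- Farnia, Razaviyayn, Kannan and Tse (2015). Minimum HGR correlation principle: from marginals to joint distribution. *ISIT.*
- Giannopoulos and Hartzoulaki (2002). Random spaces generated by vertices of the cube. *Discrete Comput. Geom.*
- Gill and Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli.*
- Nemirovski, Roos and Terlaky (1999). On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*
- Schaden and Ullmann (2020). On multilevel best linear unbiased estimators. *SIAM/ASA J. Uncertain. Quantif.*
- Zrnic and Candès (2024). Active statistical inference. *ICML.*

## Appendix A: Tools for the lower bounds

### A.1 The dual problem

For $M_0\succ0$, let $r_1,\dots,r_k$ be the rows of $M_0^{1/2}$ and let $r_a=\sum_ia_ir_i$. Let $\Pi_I$ be the orthogonal projection onto $\operatorname{span}\{r_i:i\in I\}$. The next lemma is a form of the duality in Cowen-Breen et al. (2026).

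**Lemma 7.** *There is a vector $w$ with $\|\Pi_Iw\|^2\le c_I$ for all $I$, such that $U=\langle w,r_a\rangle>0$ and $\limsup_BB\,\mathcal V_B(M_0)\le U^2$.*

*Proof.* Define a norm by
$$\|r\|_c=\min\Big\{\sum_I\sqrt{c_I}\|\phi_I\|:\ \phi_I\in\operatorname{range}\Pi_I,\ \sum_I\phi_I=r\Big\}.$$
Let $U=\|r_a\|_c$. Choose $w$ with $\langle w,r_a\rangle=U$ and $\langle w,r\rangle\le\|r\|_c$ for all $r$. Taking $r=\Pi_Iw$ gives $\|\Pi_Iw\|\le\sqrt{c_I}$.

Write an optimal decomposition of $r_a$ as $\phi_I=M_0^{1/2}\lambda_I$, and set $n_I=\lfloor B\|\phi_I\|/(U\sqrt{c_I})\rfloor$. For large $B$ this is feasible in (1), with value $(U^2+o(1))/B$. ∎

### A.2 Information per unit cost

A *query rule* is a deterministic procedure that adaptively reveals coordinates of a single input and then stops. We write $\mathcal T$ for its transcript and $I$ for its final, possibly random, set of coordinates.

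**Lemma 8.** *Let $h,h_2$ be bounded, mean-zero random variables on the same probability space as $X$. Suppose that, for all small $|\vartheta|$, reweighting by $f_\vartheta=1+\vartheta h+\vartheta^2h_2$ gives $X$ a law in $\mathcal P$. If every query rule satisfies*
$$\mathbb E\big[\mathbb E[h\mid\mathcal T]^2\big]\le\Lambda\,\mathbb Ec_I,\tag{2}$$
*then $\liminf_BB\,\mathcal R_B^{\rm ad}(\mathcal P)\ge\mathbb E[h\,a^\top X]^2/\Lambda$. If (2) holds for rules with nonrandom $I$, the same conclusion holds for $\mathcal R_B^{\rm fix}$.*

*Proof.* Replacing $h$ and $h_2$ by their conditional expectations, we may assume that they are functions of $X$.

The transcript of a rule has likelihood ratio $\mathbb E[f_\vartheta\mid\mathcal T]$. Its Fisher information at $\vartheta$ therefore differs from the left side of (2) by $O(|\vartheta|)$, uniformly over rules. A rule either reveals nothing or always costs at least $\min_{I\ne\emptyset}c_I$. So its information is at most $(\Lambda+O(|\vartheta|))\,\mathbb E_\vartheta c_I$.

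An estimator with budget $B$ opens boundedly many inputs, and we may assume that it opens them in order. Its likelihood factors over the inputs. Its score is $\sum_nY_n$, where
$$Y_n=\mathbb E_\vartheta[\partial_\vartheta\log f_\vartheta(X^{(n)})\mid\text{data}]$$
depends only on what was revealed about input $n$. As data accumulate, these conditional expectations are mean-zero martingales, and only one of them moves at each step. Hence the $Y_n$ are orthogonal.

Given the other inputs and the private randomness, the estimator acts on input $n$ as a query rule. Thus $\mathbb E_\vartheta Y_n^2\le(\Lambda+O(|\vartheta|))\,\mathbb E_\vartheta c_{I(n)}$, and the total information satisfies $\mathcal J(\vartheta)\le(\Lambda+O(|\vartheta|))B$. For a fixed estimator, all these rules have nonrandom $I$.

Put $\psi(\vartheta)=\mathbb E_\vartheta a^\top X$, and take the prior density $b^{-1}\cos^2(\pi\vartheta/2b)$ on $[-b,b]$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by
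$$\frac{(\mathbb E_{\rm prior}\psi')^2}{\mathbb E_{\rm prior}\mathcal J+\pi^2/b^2}.$$
Here $\mathbb E_{\rm prior}\psi'=\mathbb E[h\,a^\top X]$. Let $B\to\infty$ and then $b\to0$. ∎

### A.3 A perturbation of a truncated Gaussian

Let $M_0\succ0$ have diagonal entries at most one. Let $\xi\sim N(0,\mathrm{Id})$, $G=M_0^{1/2}\xi$ and $N=\|G\|_\infty$. Then $N$ is 1-Lipschitz in $\xi$, and $\mathbb P(N>s)\le ke^{-s^2/2}$. Set
$$\ell=\sqrt{2\log k},\qquad\epsilon=\ell^{-1/2},\qquad T_0=\ell+3\sqrt\ell.$$

**Lemma 9.** *For every $T\ge T_0$ and $w\in\mathbb R^k$, there is a bounded odd function $h(\xi)$, vanishing on $\{N>T\}$, with the following properties.*

*(i) $\mathbb E[h\xi]=\beta w$, where $\beta\ge1-e^{-\ell^{3/2}}$.*

*(ii) Every query rule applied to $G$ satisfies*
$$\mathbb E\big[\mathbb E[h\mid\mathcal T,\mathbf 1_{N\le T}]^2\big]\le(1+11\epsilon)^2\,\mathbb E\big[\|\Pi_Iw\|^2\mathbf 1_{N\le T}\big].$$

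*Proof.* Take the function of $N$ that falls linearly from $1$ at $T-\frac32\sqrt\ell$ to $0$ at $T-\frac12\sqrt\ell$. Mollify it in $\xi$ with an even kernel of radius $\frac12\sqrt\ell$. The result $\chi$ is smooth, even and compactly supported, with $0\le\chi\le1$ and $\|\nabla\chi\|\le\epsilon$. It equals $1$ on $\{N\le\ell+\sqrt\ell\}$ and $0$ on $\{N\ge T\}$. Define
$$h=\chi\langle\xi,w\rangle-\langle\nabla\chi,w\rangle.$$
Gaussian integration by parts gives (i) with $\beta=\mathbb E\chi$.

For (ii), put $v=\Pi_Iw$ and $\tilde h=\chi\langle\xi,v\rangle-\langle\nabla\chi,v\rangle$. Given $\mathcal T$, the vector $\Pi_I\xi$ is known and the complementary component of $\xi$ is standard Gaussian. Integration by parts in the direction $w-v$ gives $\mathbb E[h-\tilde h\mid\mathcal T]=0$. Both functions vanish on $\{N>T\}$, so their conditional expectations given $(\mathcal T,\mathbf 1_{N\le T})$ also agree. It therefore suffices to bound $\mathbb E\tilde h^2$.

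Let $\emptyset=I_0\subseteq\dots\subseteq I_k=I$ be the sets revealed after successive steps, repeating the last set after the rule stops. Put
$$d_n=(\Pi_{I_n}-\Pi_{I_{n-1}})w,\qquad s_n=\langle\xi,\Pi_{I_n}w\rangle,\qquad\Delta_n=s_n-s_{n-1},\qquad m_n=\max_{j\le n}|s_j|.$$
The $d_n$ are orthogonal on every path and sum to $v$. Each $d_n$ is determined by the first $n-1$ steps. If $\alpha_n$ is also determined by those steps and $|\alpha_n|\le m_{n-1}$, conditional integration by parts gives
$$\mathbb E[\chi^2\alpha_n\Delta_n]=2\,\mathbb E[\chi\alpha_n\langle\nabla\chi,d_n\rangle],\tag{3}$$
$$\mathbb E[\chi^2\Delta_n^2]=\mathbb E[\chi^2\|d_n\|^2]+2\,\mathbb E[\chi\Delta_n\langle\nabla\chi,d_n\rangle].\tag{4}$$
Define the finite quantities
$$J_0^2=\mathbb E[\|v\|^2\mathbf 1_{N\le T}],\qquad J_1^2=\mathbb E[\chi^2s_k^2],\qquad J_2^2=\mathbb E[\chi^2m_k^2].$$
Expand $s_k^2=\sum_n(2s_{n-1}\Delta_n+\Delta_n^2)$ and apply (3) and (4):
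$$J_1^2=\mathbb E[\chi^2\|v\|^2]+2\,\mathbb E\Big[\chi\Big\langle\nabla\chi,\sum_n(s_{n-1}+s_n)d_n\Big\rangle\Big]\le J_0^2+4\epsilon J_2J_0.\tag{5}$$
The last step uses Cauchy–Schwarz and the fact that the sum has norm at most $2m_k\|v\|$.

To bound $J_2$, let $\Phi_n=2m_n|s_n|-m_n^2$. Whether or not the maximum increases at step $n$, we have $\Phi_n\ge2m_{n-1}|s_n|-m_{n-1}^2$. Hence $\Phi_n-\Phi_{n-1}\ge2\alpha_n\Delta_n$ with $\alpha_n=m_{n-1}\operatorname{sgn}(s_{n-1})$. Summing gives
$$m_k^2\le2m_k|s_k|-2\sum_n\alpha_n\Delta_n.$$
Multiply by $\chi^2$, take expectations and use (3). This yields $J_2^2\le2J_2J_1+4\epsilon J_2J_0$, so $J_2\le2J_1+4\epsilon J_0$.

Substituting in (5) and solving the quadratic inequality,
$$J_1\le\big(4\epsilon+\sqrt{1+32\epsilon^2}\big)J_0\le(1+10\epsilon)J_0.$$
Finally, $(\mathbb E\tilde h^2)^{1/2}\le J_1+\epsilon J_0$. ∎

## Appendix B: Proof of Theorem 1

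Write $M=\tau M_0$, where $M_0=\mathbb E[WW^\top]$ for some $W\in[-1,1]^k$. Multiplying by a fair sign, we may take $W$ symmetric. Take $w$ and $U$ from Lemma 7, so that $\limsup_BB\mathcal V_B(M)\le\tau U^2$. Set
$$p=1-\tau,\qquad T^2=\max\{T_0^2,\ p/\tau\}.$$

**The base distribution.** Define two measures on the cube:

- $\nu$ is the image of $\mathbf 1_{N\le T}\,d\mathbb P$ under $G/T$;
- $\nu'$ is the image of $(N/T)^2\mathbf 1_{N>T}\,d\mathbb P$ under $G/N$.

Their sum has second-moment matrix exactly $M_0/T^2$. Its mass is $1+T^{-2}\mathbb E(N^2-T^2)_+$, which is at most $1+T^{-2}$ because
$$\mathbb E(N^2-T^2)_+\le\int_T^\infty2ske^{-s^2/2}\,ds=2ke^{-T^2/2}\le1.$$
Thus, for a suitable $\omega\ge0$,
$$P_0=p(\nu+\nu')+(\tau-pT^{-2})\operatorname{Law}(W)+\omega\delta_0\tag{6}$$
is a symmetric probability law in $\mathcal P(M)$.

**The perturbation.** Let $\mathcal E$ be the event that $X$ is drawn from the component $p\nu$. Let $h$ be the function of Lemma 9 on $\mathcal E$ and zero elsewhere, and let $h_2=0$. Oddness gives $\mathbb Eh=0$ and $\mathbb E[hXX^\top]=0$, so the perturbed laws stay in $\mathcal P(M)$.

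By Lemma 9(i), $\mathbb E[h\,a^\top X]=p\beta U/T$. By Jensen's inequality and Lemma 9(ii),
$$\mathbb E\big[\mathbb E[h\mid\mathcal T]^2\big]\le\mathbb E\big[\mathbb E[h\mid\mathcal T,\mathbf 1_{\mathcal E}]^2\big]\le(1+11\epsilon)^2\,\mathbb E[c_I\mathbf 1_{\mathcal E}].$$
So (2) holds with $\Lambda=(1+11\epsilon)^2$ for all rules. For nonrandom $I$ it holds with $\Lambda=p(1+11\epsilon)^2$, since $\mathbb P(\mathcal E)\le p$. Lemma 8 now gives
$$\Gamma^{\rm fix}\le\frac{(1+11\epsilon)^2}{\beta^2}\cdot\frac{\tau T^2}{p},\qquad
\Gamma^{\rm ad}\le\frac{(1+11\epsilon)^2}{\beta^2}\cdot\frac{\tau T^2}{p^2}.$$
Since $\tau T^2/p\le(1+3\epsilon)^2\Psi_k(\tau)$, the theorem holds with
$$K_k=\Big(\frac{(1+11\epsilon)(1+3\epsilon)}{1-e^{-\ell^{3/2}}}\Big)^2.\qquad∎$$

## Appendix C: Proof of Theorem 2

In this appendix $t$ is large, and $o(1)$ denotes a quantity that depends only on $t$ and vanishes as $t\to\infty$. Let $L$ be the power of two in $[t^{11},2t^{11})$. Let $H$ be an $L\times L$ Hadamard matrix with rows $H_1,\dots,H_L$.

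### C.1 A decoder

**Lemma 10.** *There are a nonempty set $S\subset[L]$ with $|S|=o(L)$ and a set $\mathcal U\subset[-1,1]^L$ with $|\mathcal U|\le3L^3e^{t^2/2}$ for which the following holds. There are Borel functions $\hat z$ and $\rho$ of $(\langle H_i,z\rangle)_{i\in S}$ such that, whenever $\max_{u\in\mathcal U}|\langle u,z\rangle|\le1$,*
$$\|z-\hat z\|\le(1+o(1))\frac\rho t,\qquad0\le\rho\le1-\|z\|^2.$$

*Proof.* **Step 1: construction.** Closed halfspaces in $\mathbb R^L$ have VC dimension $L+1$. By Sauer's lemma they cut out at most $2^{(L+1)^2}$ subsets of $\{\pm1\}^L$. Random sampling and a union bound give a set $\mathcal U_1$ of at most $\lceil(L+1)^2e^{t^2/2}\rceil$ sign vectors that meets every closed halfspace of uniform measure at least $e^{-t^2/2}$.

Put $\mu=t^{-5}$. Draw $\lceil4\mu^{-2}\log(2L)\rceil$ indices independently and uniformly from $[L]$. Let $S$ be the set of indices drawn, and let $Q$ be the average of $H_iH_i^\top$ over the draws. The diagonal entries of $Q$ equal one. By Hoeffding's inequality and a union bound, we can fix a draw for which all other entries have modulus at most $\mu$. Note that $Qz$ is a function of $(\langle H_i,z\rangle)_{i\in S}$.

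Let $\mathcal U_0$ consist of $\mathcal U_1$, the rows of $H$, and the rows of $(Q-\mathrm{Id})/\mu$. Put $\|z\|_*=\max_{u\in\mathcal U_0}|\langle u,z\rangle|$. Then
$$\|z\|\le\|z\|_*,\qquad\|Qz-z\|_\infty\le\mu\|z\|_*.$$
Let $\mathcal U$ consist of all vectors obtained from a member of $\mathcal U_0$ by overwriting one entry with $+1$ or $-1$. It has the stated size. The hypothesis on $z$ is equivalent to
$$\|z-z_je_j\|_*\le1-|z_j|\quad\text{for all }j,\tag{7}$$
and it implies $\|z\|_*\le1$.

**Step 2: a large-deviation inequality.** Let $\|z\|_*\le1$ and $b>0$. Let $y\in[-1,1]^L$ be supported on $K\subseteq[L]$, and put $D=\frac12\sum_j(y_j^2+y_j^4)$. We claim that
$$(D+1)(1+b^{-2})+1\le t^2/2\quad\Longrightarrow\quad\langle y,z\rangle\le1+b\|z_K\|.\tag{8}$$

Consider independent signs $\sigma_j$ with means $y_j$. Their relative entropy with respect to uniform signs is $\sum_j\sum_{r\ge1}y_j^{2r}/(2r(2r-1))\le D$. By Cantelli's inequality, the event
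$$\langle\sigma,z_K\rangle\ge\langle y,z\rangle-b\|z_K\|$$
has probability at least $(1+b^{-2})^{-1}$. If an event has probability $p_1$ under these signs and $p_0$ under uniform signs, data processing gives $p_1\log(1/p_0)\le D+\log2$. So this event has uniform probability at least $\exp(-(D+1)(1+b^{-2}))$.

The independent event $\langle\sigma,z_{K^c}\rangle\ge0$ has probability at least $1/2$. Hence the halfspace $\{u:\langle u,z\rangle\ge\langle y,z\rangle-b\|z_K\|\}$ meets $\mathcal U_1$. This proves (8).

Apply (8) with $K=[L]$, $b=t^{-1/3}$ and $y=z/\max\{\|z\|_\infty,t^{-1/3}\}$, for which $D\le t^{2/3}$. We obtain
$$\|z\|^2\le\|z\|_\infty+2t^{-1/3}.\tag{9}$$

**Step 3: thresholding.** Let $\operatorname{Thr}(z)$ be $Qz$ with the entries of modulus at most $t^{-3}$ set to zero, and let $K$ be the set of these entries. We show that
$$\|z\|_*\le1\quad\Longrightarrow\quad\|z-\operatorname{Thr}(z)\|\le(1+o(1))/t.\tag{10}$$
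Outside $K$ we have $|z_j|\ge t^{-3}/2$, so there are at most $4t^6$ such coordinates. Their total error is at most $2t^3\mu=2t^{-2}$.

On $K$ we have $|z_j|\le2t^{-3}$, and the error is $\|z_K\|$. Suppose that $\|z_K\|\ge1/t$, and take $y=(t-1)z_K/\|z_K\|$. Then $\|y\|_\infty\le2/t$ and $D\le(t-1)^2/2+2$. The condition in (8) holds with $b=\sqrt t$ for $t\ge8$. Therefore $\|z_K\|\le1/(t-1-\sqrt t)$, which proves (10).

**Step 4: removing the largest coordinate.** Let $z$ satisfy (7), and put $\gamma=1-\|z\|_\infty$. The matrix $Q-\mathrm{Id}$ has zero diagonal, so (7) gives
$$|(Qz)_j-z_j|\le\mu(1-|z_j|)\quad\text{for all }j.$$
Let $j$ be the first index maximizing $|(Qz)_j|$, and put $\hat\gamma=1-|(Qz)_j|$. Then
$$(1-\mu)(1-|z_j|)\le\hat\gamma\le(1+\mu)\gamma.$$
The vector $z'=z-(Qz)_je_j$ satisfies
$$\|z'\|_*\le(1+\mu)(1-|z_j|)\le s:=\tfrac{1+\mu}{1-\mu}\hat\gamma.$$
Moreover, $Qz'$ is a function of $Qz$. Set $\hat z=(Qz)_je_j+s\operatorname{Thr}(z'/s)$, omitting the second term if $s\le0$. By (10), $\|z-\hat z\|\le(1+o(1))\hat\gamma/t$.

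It remains to compare $\gamma$ with $1-\|z\|^2$. If $\gamma\le1/2$, then (7) at a largest coordinate gives $\|z\|^2\le(1-\gamma)^2+\gamma^2\le1-\gamma$. If $\gamma>1/2$, then (9) gives $1-\|z\|^2\ge(1-4t^{-1/3})\gamma$. So we may take $\rho=(1-4t^{-1/3})\hat\gamma/(1+\mu)$. ∎

### C.2 Second moments certify a predictor

Put $m=L-|S|$ and $u_\star=\frac1m\sum_{i\notin S}H_i$. Here and below, $i\notin S$ means $i\in[L]\setminus S$. Let $A$ be a $k_0\times L$ matrix whose rows are $H_1,\dots,H_L$, then $u_\star$, and then the members of $\mathcal U$, possibly with repetitions. Each row indexes a score.

**Lemma 11.** *For $\zeta\in(0,1)$ there are Borel functions $g_i(x_S)\in[-1,1]$ and $q(x_S)\in[\zeta,1]$ with the following property. Suppose that $X\in[-1,1]^{k_0}$ satisfies:*

- *$\mathbb E[XX^\top]$ is a multiple of $AA^\top$ plus a diagonal matrix with entries in $[0,\zeta^4/(2k_0)]$;*
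- *$\mathbb EX_i^2\ge\tau$ for all $i\in[L]$.*

*Then $\mathbb E(X_\star-\frac1m\sum_{i\notin S}X_i)^2\le\zeta^4$ and, for an absolute constant $C$,*
$$\mathbb Eq\le1-\tau+4\zeta,\qquad\frac1m\sum_{i\notin S}\mathbb E\frac{(X_i-g_i)^2}{q}\le(1+o(1))\frac{1-\tau}{t^2}+C\zeta.\tag{11}$$

*Proof.* Define the linear map $Fx=x-AH^{-1}x_{[L]}$. We have $FA=0$, and each row of $F$ has squared norm at most $2$. Hence $\mathbb E\|FX\|^2\le\zeta^4$. The $\star$ coordinate gives the first claim. By Markov's inequality, the event $\mathcal G=\{\|FX\|\le\zeta\}$ has probability at least $1-\zeta^2$.

Put $z=H^{-1}X_{[L]}/(1+\zeta)$. Then $\|z\|\le1$ always, and $\mathbb E\|z\|^2\ge\tau-2\zeta$. The quantities $\hat z$ and $\rho$ of Lemma 10 are functions of $X_S$. Let $g_i$ be $(1+\zeta)\langle H_i,\hat z\rangle$ clipped to $[-1,1]$, and let $q$ be $\rho$ clipped to $[\zeta,1]$.

On $\mathcal G$ we have $\|Az\|_\infty\le1$, so Lemma 10 applies. It gives $\rho\le q\le\zeta+1-\|z\|^2$ and
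$$\frac1m\sum_{i\notin S}(X_i-g_i)^2\le\frac Lm(1+\zeta)^2\|z-\hat z\|^2\le(1+o(1))(1+\zeta)^2\frac{q^2}{t^2}.$$
The complement of $\mathcal G$ contributes at most $\zeta^2$ to $\mathbb Eq$, and at most $4\zeta$ to the second expression in (11). Taking expectations proves both bounds. ∎

### C.3 The instance

Take $t^2=2\log k-40\log\log k$. For large $k$ we have $L+1+|\mathcal U|\le k$, and we repeat members of $\mathcal U$ until $k_0=k$. For a small $\zeta>0$, set $\delta=\zeta^4/(2k)$ and
$$M=\tau\big((1-\delta)AA^\top/L+\delta\,\mathrm{Id}\big).$$
Then $M\succ0$. Also $M\in\tau\mathcal C_k$, by mixing a uniformly random column of $A$ with a vector of independent signs. Lemma 11 applies to every law in $\mathcal P(M)$.

The target is $\mathbb EX_\star$, and the costs are additive:

- each score in $S$ costs $\zeta^2/|S|$;
- each score in $[L]\setminus S$ costs $1$;
- every other score costs $m$.

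**Risk of MultiPPI.** Take any feasible point of (1). Put $\phi_I=A^\top\lambda_I$ and $v=\frac1L\sum_{i\notin S}H_i$. We claim that
$$\langle v,\phi_I\rangle^2\le c_I\|\phi_I\|^2/L.$$
If $I\subseteq[L]$, this holds because the projection of $v$ onto $\operatorname{span}\{H_i:i\in I\}$ has squared norm $|I\setminus S|/L$. Otherwise it holds because $\|v\|^2=m/L\le c_I/L$.

Since $\sum_I\phi_I=u_\star$ and $\langle v,u_\star\rangle=1$, Cauchy–Schwarz gives
$$1\le\Big(\sum_In_Ic_I\Big)\sum_{I:n_I>0}\frac{\|\phi_I\|^2}{Ln_I}.$$
It follows that
$$B\,\mathcal V_B(M)\ge(1-\delta)\tau.\tag{12}$$

**A fixed estimator.** For every law,
$$\mathbb EX_\star=\mathbb E\Big[X_\star-\frac1m\sum_{i\notin S}X_i\Big]+\frac1m\sum_{i\notin S}\mathbb E[X_i-g_i]+\mathbb E\Big[\frac1m\sum_{i\notin S}g_i\Big].\tag{13}$$
Estimate each expectation by a sample mean on its own inputs. The resulting estimator is unbiased.

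Spend $\zeta B$ on the first term, whose samples cost $2m$. Spend $\zeta B$ on the last term, whose samples cost $\zeta^2$. As $B\to\infty$, these two terms contribute at most $2m\zeta^3+\zeta$ to $B$ times the variance.

For each $i\notin S$, take $n=\lfloor(1-2\zeta)B/(m(1+\zeta^2))\rfloor$ samples of $S\cup\{i\}$. The middle term has variance at most $\frac1{m^2n}\sum_{i\notin S}\mathbb E(X_i-g_i)^2$. Since $q\le1$, (11) yields
$$\limsup_BB\,\mathcal R_B^{\rm fix}\le\frac{1+\zeta^2}{1-2\zeta}\Big((1+o(1))\frac{1-\tau}{t^2}+C\zeta\Big)+2m\zeta^3+\zeta.\tag{14}$$

**An adaptive estimator.** Change only the middle term. For each $i\notin S$, use $n=\lfloor(1-2\zeta)B/(m(1-\tau+6\zeta))\rfloor$ inputs. On each input, observe $X_S$ and then query $X_i$ with probability $q(X_S)$. Record $(X_i-g_i)/q$ if the query is made, and zero otherwise. This record has mean $\mathbb E[X_i-g_i]$ and second moment $\mathbb E[(X_i-g_i)^2/q]$.

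The expected cost per input is at most $1-\tau+5\zeta$. By Hoeffding's inequality, the budget would be exceeded with probability at most $e^{-2mn\zeta^2}$. In that case, stop before exceeding it and output $0$. This adds at most $e^{-2mn\zeta^2}$ to the risk. By (11),
$$\limsup_BB\,\mathcal R_B^{\rm ad}\le\frac{1-\tau+6\zeta}{1-2\zeta}\Big((1+o(1))\frac{1-\tau}{t^2}+C\zeta\Big)+2m\zeta^3+\zeta.\tag{15}$$

Choose $\zeta$ sufficiently small in terms of $k$ and $\tau$. Since $t^2=(2-o(1))\log k$, comparing (12) with (14) and (15) proves the theorem. ∎

## Appendix D: Remaining proofs

### D.1 Proof of Corollary 3

Theorem 1 gives the upper bounds. If $\Psi_k(\tau)>1$, Theorem 2 gives the lower bounds. If $\Psi_k(\tau)=1$, then $1/(1-\tau)\le1+1/(2\log k)$, and it suffices that both gains are at least one. ∎

### D.2 Proof of Theorem 4

For the first claim, keep $P_0$ and $h$ from Appendix B, and put $y=\mathbb E[hX]$. The measure $\nu$ has a positive density on the cube, so the functions $1$ and $x_ix_j$, $i\le j$, are linearly independent in $L^2(P_0)$. Their span therefore contains a function $h_2$ with $\mathbb Eh_2=0$ and $\mathbb E[h_2XX^\top]=yy^\top$.

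By symmetry, $\mathbb E[h_2X]=0$. Under the weight $1+\vartheta h+\vartheta^2h_2$, the mean is $\vartheta y$ and the covariance is exactly $M$. Lemma 8 applies with the same $\Lambda$ as before.

For the second claim, let $X$ have a law in $\mathcal P_{\rm cov}(M)$, with $M$ as in Appendix C.3. Observe the coordinates $S$ on one extra input $X'$, at a cost independent of $B$. The vector $\tilde X=(X-X')/2$ lies in the cube and has second-moment matrix $M/2$. So Lemma 11 applies to it with $\tau/2$ in place of $\tau$.

In (13), replace $g_i(X_S)$ by $2g_i(\tilde X_S)$. Given $X'$, the estimator is unbiased, and
$$\operatorname{Var}\big(X_i-2g_i(\tilde X_S)\mid X'\big)\le4\,\mathbb E\big[(\tilde X_i-g_i(\tilde X_S))^2\mid X'\big].$$
A single sample of the first term of (13) still has variance at most $\zeta^4$, and a sample of the last term has conditional variance at most $4$. As $\zeta\to0$, the bound corresponding to (14) tends to $(4+o(1))(1-\tau/2)/t^2$. Comparing with (12) finishes the proof. ∎

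### D.3 Proof of Proposition 5

Lemmas 7 and 8 hold with the same proofs when only the two subsets are allowed. Write $M=\tau M_0$ and take a symmetric $W$ as in Appendix B. Let $\hat W_1$ be the least-squares linear predictor of $W_1$ from $W_{2:k}$, with residual second moment $\sigma^2$. For an independent fair sign $s$, put
$$W'=(\hat W_1+\sigma s,\ W_{2:k}),\qquad N=\max\{1,|\hat W_1|+\sigma\}.$$
Then $\mathbb E[W'W'^\top]=M_0$ and $\mathbb EN^2\le1+2(\mathbb E\hat W_1^2+\sigma^2)\le3$.

Let $\nu$ be the image of $N^2\,d\mathbb P$ under $W'/N$. It is a symmetric measure on the cube, with mass at most $3$ and second moments $M_0$. Since $N$ does not depend on $s$, the regression of $x_1$ on $x_{2:k}$ under $\nu$ is linear.

With $p=\min\{\tau,(1-\tau)/2\}$, complete $p\nu+(\tau-p)\operatorname{Law}(W)$ to a probability law by adding mass at zero. Let $h=\langle w,M_0^{-1/2}X\rangle$ on the component $p\nu$, and $h=0$ elsewhere. This perturbation is odd, so it preserves $M$, and $\mathbb E[h\,a^\top X]=pU$.

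For both allowed subsets, the conditional expectation of $h$ under $\nu$ is its linear projection. By Jensen's inequality, the left side of (2) is at most $p\|\Pi_Iw\|^2\le pc_I$. Lemma 8 gives $\Gamma^{\rm fix}\le\tau/p$. ∎

### D.4 Proof of Theorem 6

For the upper bounds, take $W$ symmetric and apply Lemma 7 with $M_0=M$.

**Upper bound in (a).** Put $y_i=\langle r_i,w\rangle$. Since $\|r_i\|=1$, we have $y_i^2\le c_{\{i\}}$ and $a^\top y=U$. Given $W$, let the $X_i$ be independent signs with means $\sqrt\tau W_i$. Set
$$h=\frac1{1-\tau}\sum_iy_i(X_i-\sqrt\tau W_i).$$
This is odd in $(X,W)$, so the perturbed laws lie in $\mathcal B(M)$. Also $\mathbb E[hX]=y$.

The conditional expectation $\mathbb E[h\mid\mathcal T,W]$ is the same sum restricted to $i\in I$. It is a stopped martingale, with second moment
$$\frac1{1-\tau}\,\mathbb E\sum_{i\in I}y_i^2\le\frac{\mathbb Ec_I}{1-\tau}.$$
Jensen's inequality and Lemma 8 give $\Gamma^{\rm ad}\le1/(1-\tau)$.

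**Upper bounds in (b).** Build $\nu$, $\nu'$ and $h$ as in Appendix B, now with $G\sim N(0,M)$, $T=T_0$ and $p=(1-\tau)/(1+T^{-2})$. Replace (6) by
$$p(\nu+\nu')+\tau(1-pT^{-2})\operatorname{Law}(W)+\omega\delta_0.$$
This law and its perturbations have the same off-diagonal second moments as $M$. Round each coordinate independently to a sign with the same conditional mean. The resulting laws lie in $\mathcal B(M)$, and $\theta^*$ is unchanged.

An estimator can perform this rounding itself, so the lower bounds on risk for the unrounded laws apply to the rounded ones. The calculation in Appendix B gives $\Gamma^{\rm fix}\le(1+o(1))T^2/p$ and $\Gamma^{\rm ad}\le(1+o(1))T^2/p^2$.

**The examples.** Take $t^2=\frac12\log k$ and the matrix $A$ of Appendix C.2 without padding, so that $k_0\le k^{1/4+o(1)}$. Make $d=\lfloor k/k_0\rfloor$ binary copies of each row. Any leftover raters are independent fair signs of cost $m$, and correspond to zero rows.

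To define $W$, draw a uniform $j\in[L]$. Given $j$, let all copies be independent signs, where a copy of row $u$ has mean $u_j$. Let $M$ be the associated $\tau$-noisy matrix. Its entry for distinct copies of rows $u$ and $u'$ is $\tau\langle u,u'\rangle/L$.

For any law in $\mathcal B(M)$, let $\bar X\in[-1,1]^{k_0}$ be the vector of averages over copies. Its second-moment matrix is $\tau AA^\top/L$ plus a diagonal matrix with entries in $[0,1/d]$. So Lemma 11 applies to $\bar X$ with $\zeta=(2k_0/d)^{1/4}\le k^{-1/8+o(1)}$.

*Example for (b).* Charge the price of a row from Appendix C.3 once if any of its copies is queried, and take the target $\mathbb E\bar X_\star$. If $\tilde A$ is the matrix with one row per rater, then $M\succeq\tau\tilde A\tilde A^\top/L$. The proof of (12) therefore gives $B\mathcal V_B(M)\ge\tau$.

The fixed estimator applied to $\bar X$ satisfies (14). Here $\zeta$ is polynomially small in $k$, while $m$ is polylogarithmic. Thus $\Gamma^{\rm fix}\ge(1-o(1))\tau t^2/(1-\tau)$.

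*Example for (a).* For each $i\notin S$, give one designated copy $X_i^\circ$ cost $1$. Split a total cost of $\zeta^2$ equally among all copies of the rows in $S$, and give every other rater cost $m$. Take the target $\mathbb EY/m$, where $Y=\sum_{i\notin S}X_i^\circ$.

The designated copies are orthonormal in $L^2$, and are orthogonal to the copies of rows in $S$. Hence
$$\mathbb E[Y\lambda_I^\top X]^2\le c_I\,\lambda_I^\top M\lambda_I$$
when $I$ contains only these two kinds of raters. For every other $I$, the same inequality follows from $\mathbb EY^2=m\le c_I$. Since $\mathbb E[Ya^\top X]=1$, Cauchy–Schwarz gives $B\mathcal V_B(M)\ge1$.

Now use the last two terms of (13), with $X_i^\circ$ in place of $X_i$ and with $g_i=g_i(\bar X_S)$. We have $\mathbb E(X_i^\circ-\bar X_i)^2=(1-\tau)(1-1/d)$. By (11) and the triangle inequality,
$$\frac1m\sum_{i\notin S}\mathbb E(X_i^\circ-g_i)^2\le1-\tau+o(1).$$
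The fixed allocation of Appendix C.3 then gives $\limsup_BB\mathcal R_B^{\rm fix}\le1-\tau+o(1)$. Therefore $\Gamma^{\rm fix}\ge1/(1-\tau)-o(1)$. ∎
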